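# Isotropic kernels see only finitely many moments in the mean field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to obtain a permutation invariant kernel on $M$ particles in $\mathbb R^d$ is to average a rotation invariant kernel over all relabelings. The result can be universal for every $M$. We show that its mean field limit is never universal, however the profile, bandwidth and amplitude depend on $M$. The limit depends only on moments up to an order that is determined by $d$. The optimal order is five on the line and seven in the plane, and we characterize it algebraically in every dimension. If the kernels are bounded before averaging, only the mean and the covariance survive, and we determine the exact growth of the RKHS norm needed to see more. As a consequence, the uniformity assumptions in the approximation and risk convergence results of Fiedler, Herty and Trimpe cannot be dropped for any universal kernel sequence of this type.

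## 1 Introduction

Learning a feature of a large particle system from snapshots calls for a kernel that ignores the labels of the particles and behaves well as their number $M$ grows. Fiedler, Herty and Trimpe [1], building on [2], developed a theory for this situation. Uniformly bounded and Lipschitz kernels $k_M$ converge, along a subsequence, to a kernel $k$ on probability measures. Their reproducing kernel Hilbert spaces (RKHSs) and Support Vector Machines (SVMs) converge with them.

Two of their results need an extra hypothesis. Approximation power passes to $k$ if the approximating functions have uniformly bounded norms [1, Proposition 3.1]. Minimal risks converge if the approximation error functions are equicontinuous at zero [1, Assumption 4.6 and Proposition 4.7]. The authors ask for stronger approximation results, and whether the second hypothesis can be weakened or removed.

We study these questions for the most direct construction of $k_M$: take a Gaussian, Matérn, dot-product or fully connected neural tangent kernel, and average it over permutations [3]. Averaged Gaussian kernels are universal for each $M$ [4]. The statistical benefits of averaging are quantified in [5, 6], and averaged polynomial kernels have rank bounded independently of $M$ [7].

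Rotation invariance is also known to have a price in high dimension. For a fixed kernel profile and polynomially many samples, kernel regression learns only low-degree polynomials [8, 9, 10], and the norms of simple functions can diverge [10]. These are the closest earlier results. The obstruction found here involves neither a sample size nor an input distribution, and it allows an arbitrary new kernel for each $M$. In particular, one may cancel leading terms and amplify the remainder by a diverging factor. This does reveal further moments, but only finitely many.

**Contributions** 1) We prove that every mean field limit of averaged isotropic kernels depends only on the moments of order at most $p^*(d)$, and we construct kernels attaining this order (Theorem 2.3). Here $p^*(1)=5$, $p^*(2)=7$ and $d+4\le p^*(d)<11d^3$ (Proposition 2.2). 2) For kernels that are bounded before averaging, we characterize, for every integer $s\ge1$, the functionals that can be approximated with squared norm $o(M^s)$ (Theorem 3.1). 3) We give one noise-free learning problem on which the minimal risks fail to converge to the mean field value for every universal sequence in the class. In the bounded case we also find the sharp threshold for the regularization parameter (Proposition 4.1).

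The proofs are in the supplementary material. They use classical invariant theory [14, 15] and Schoenberg's theorem [11]. Lemma B.2 is a version of the known expansions of invariant kernels in several vectors, cf. [13]. The first step of Lemma A.1 is a dimension-free, multivariate form of the interior smoothness of positive definite functions on spheres [12].

## 2 Isotropic kernels and their RKHSs in the mean field limit

**Setup and preliminaries** Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Equip the probability measures $\mathcal P(X)$ with the Kantorovich–Rubinstein metric $d_{\rm KR}$. A configuration $x\in X^M$ is an $M\times d$ matrix with Euclidean norm $|x|$ and empirical measure $\hat\mu[x]$. For a function $F$ of a measure we abbreviate $F(x)=F(\hat\mu[x])$. Functions $f_M$ *converge in mean field* to $F$ if $\sup_{X^M}|f_M-F|\to0$, and likewise for kernels.

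We call a sequence of permutation invariant kernels $k_M$ on $X^M$ *admissible* if it satisfies the standing assumptions of [1]:

- $|k_M|\le C_k$ for all $M$;
- each $k_M$ is $L_k$-Lipschitz in each argument with respect to $d_{\rm KR}$;
- $k_M$ converges in mean field to a continuous kernel $k$.

Everything below also holds if $M$ runs through a subsequence. The RKHSs are denoted by $(H_M,\|\cdot\|_M)$ and $H_k$. We call $k_M$ *universal* if $H_M$ is dense in the continuous permutation invariant functions on $X^M$.

The moment tensors are $m_p(\mu)=\int a^{\otimes p}\,d\mu(a)$. We write $\mu\sim_p\nu$ if $m_1,\dots,m_p$ agree at $\mu$ and $\nu$. A *shell* is an equivalence class of $\sim_2$, that is, a set of measures with given mean and covariance.

**Isotropic kernels** Let $G_M$ be the group of orthogonal $M\times M$ matrices that fix $\mathbf 1=(1,\dots,1)^\top$. It contains the permutation group $\mathcal S_M$. Two configurations lie in the same $G_M$-orbit exactly when they have the same mean and covariance.

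A continuous kernel $\kappa_M$ on $\mathbb R^{M\times d}$ is *isotropic* if $\kappa_M(Ux,Uy)=\kappa_M(x,y)$ for all $U\in G_M$. Its *symmetrization* is
$$k_M(x,y)=\frac1{M!}\sum_{\sigma\in\mathcal S_M}\kappa_M(x,\sigma y),\qquad x,y\in X^M.$$
Every continuous kernel that depends only on $|x|$, $|y|$ and $\langle x,y\rangle$ is isotropic. The class is closed under sums, products, linear changes of the single-particle coordinates, and subtraction of the center of mass.

**Example 2.1.** Let $q\in\{1,2\}$ and $\kappa_M(x,y)=\exp(-\frac1M\sum_i|x_i-y_i|^q)$. Under a random permutation of $y$, the exponent has variance $O(1/M)$ uniformly on $X^M\times X^M$ [16]. The uniform Lipschitz bound follows by matching particles optimally. The symmetrizations are therefore admissible, with
$$k(\mu,\nu)=\exp\Big(-\iint|a-b|^q\,d\mu(a)\,d\nu(b)\Big).$$
For $q=2$, the kernel $\kappa_M$ is Gaussian and isotropic. Each $k_M$ is universal, but $k$ sees only the mean and the total variance.

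For $q=1$, the kernel is not isotropic. Up to positive continuous factors $g(\mu)g(\nu)$, the limit is the exponential of an inner product of injective mean embeddings [18], so it is universal [17]. Thus averaging alone is no obstacle to universality.

**The moments that survive** Call a partition $\pi$ of $\{1,\dots,j\}$ *good* if all its blocks have at least three elements, and let $|\pi|$ be the number of blocks. Given symmetric tensors $z_p\in(\mathbb R^d)^{\otimes p}$, one for each $p$, let $z_\pi\in(\mathbb R^d)^{\otimes j}$ be the tensor product that has $z_{|I|}$ in the slots of each block $I$. Let $V_\pi$ be the span of all such $z_\pi$. By polarization, $V_\pi$ consists of the tensors fixed by every permutation of the slots that preserves the partition $\pi$.

A good partition $\pi$ is *essential* if
$$V_\pi\not\subseteq\sum_{\tau\text{ good},\ |\tau|>|\pi|}V_\tau ,$$
where $\tau$ runs over partitions of the same set. Define $p^*(d)$ as the supremum of the block sizes of essential partitions, over all $j$.

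**Proposition 2.2.** We have $p^*(1)=5$, $p^*(2)=7$, and for every $d$
$$d+4\ \le\ p^*(d)\ \le\ \tfrac23\,d(2d-1)(8d+1)-d .$$

Our main result identifies $p^*(d)$ as the highest order that can survive the limit.

**Theorem 2.3.** 1) Let $(k_M)$ be an admissible sequence of symmetrized isotropic kernels with limit $k$. If $\mu\sim_{p^*(d)}\nu$, then $f(\mu)=f(\nu)$ for all $f\in H_k$. In particular, $k$ is not universal.

2) There is such a sequence for which some $f\in H_k$ separates two measures with $\mu\sim_{p^*(d)-1}\nu$.

No bound on $\kappa_M$ itself is assumed. For $d=1$, the construction in the second item gives $k(\mu,\nu)=c_5(\mu)c_5(\nu)$, where $c_5$ is the fifth cumulant. By the first item, the analogous kernel for the sixth cumulant is unreachable.

## 3 Approximation with isotropic kernels in the mean field limit

By [1, Theorem 2.3], a functional outside $H_k$ can be a mean field limit of functions $f_M\in H_M$ only if their norms diverge. We now determine how fast.

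Say that $\kappa_M$ is *bounded by $K$* if $\kappa_M(x,x)\le K$ on $X^M$. For kernels that depend only on $|x|,|y|,\langle x,y\rangle$, this follows from $|k_M|\le K$. Indeed, each $x\in X^M$ has the same norm as some configuration $(a,\dots,a)$ with $a\in X$, and there averaging has no effect.

Give each entry of $m_p$, $p\ge3$, the *weight* $p-1$, and let weights add under multiplication. Let $\mathcal Q_s$ be the span of the monomials of weight less than $s$ in these entries, including the constant monomial. Let $\mathcal F_s$ be the set of continuous functions on $\mathcal P(X)$ that agree on each shell with an element of $\mathcal Q_s$. This element may depend on the shell.

**Theorem 3.1.** Let $s\ge1$ be an integer and let $F:\mathcal P(X)\to\mathbb R$ be continuous.

1) If $F\notin\mathcal F_s$, there are $\epsilon,c,M_0>0$ with the following property. For all $M\ge M_0$, all isotropic $\kappa_M$ bounded by $K$, and all $f\in H_M$,
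$$\sup_{X^M}|f-F|\le\epsilon\quad\Longrightarrow\quad K\|f\|_M^2\ge cM^s .$$

2) Consider the uniformly bounded isotropic kernels
$$\kappa_M(x,y)=\exp\big(\langle x,y\rangle/M+\langle m_2(x),m_2(y)\rangle\big).\tag{1}$$
Every $F\in\mathcal F_s$ is the mean field limit of some $f_M\in H_M$ with $\|f_M\|_M^2=o(M^s)$. Every $F\in\mathcal Q_s$ satisfies $\|F\|_M^2=O(M^{s-1})$.

Thus a moment of order $p\ge3$ costs a squared norm of order exactly $M^{p-1}$, even with the best bounded isotropic kernel. If $\varphi$ is continuous and not a polynomial, then $\mu\mapsto\int\varphi\,d\mu$ is not determined by finitely many moments and lies in no $\mathcal F_s$. Mean field convergence to this linear functional requires superpolynomial norms.

**Corollary 3.2.** If the kernels $\kappa_M$ in Theorem 2.3 are uniformly bounded, then every $f\in H_k$ depends only on the mean and the covariance.

## 4 Support Vector Machines with isotropic kernels

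**A noise-free learning problem** We use labels $\pm1$ and the loss $|y-t|$, which satisfies all the conditions on losses in [1, Section 4].

Fix $p\ge2$ and distinct, equally spaced points $a_0,\dots,a_{p+1}$ on a segment in $X$. Form two lists by taking $a_i$ with multiplicity $\binom{p+1}{i}$, using the even $i$ for one list and the odd $i$ for the other. Append the same $d+1$ affinely independent points of $X$ to both lists, and let $\mu_\pm$ be their empirical measures.

Obtain $x^M_\pm\in X^M$ by repeating each list as often as it fits and filling up with $a_0$. Differences of order $p+1$ annihilate polynomials of degree at most $p$. Hence $\mu_+\sim_p\mu_-$ and $\hat\mu[x_+^M]\sim_p\hat\mu[x_-^M]$, whereas $m_{p+1}(\mu_+)\ne m_{p+1}(\mu_-)$. Put
$$P^{[M]}=\tfrac12\big(\delta_{(x_+^M,1)}+\delta_{(x_-^M,-1)}\big),\qquad P=\tfrac12\big(\delta_{(\mu_+,1)}+\delta_{(\mu_-,-1)}\big).$$
Then $P^{[M]}$ converges in mean field to $P$ in the sense of [1].

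**Risks and SVM solutions** Denote the risks under $P^{[M]}$ and $P$ by $\mathcal R_M$ and $\mathcal R$. The zero function has risk $1$. The SVM solution $f_{M,\lambda}$ minimizes $\mathcal R_M(f)+\lambda\|f\|_M^2$ over $H_M$. The approximation error $A_2^{[M]}(\lambda)$ is this minimum minus $\inf_{H_M}\mathcal R_M$. Assumption 4.6 of [1] requires $\sup_MA_2^{[M]}(\lambda)\to0$ as $\lambda\to0$.

**Proposition 4.1.** 1) Let $p\ge p^*(d)$. For every admissible sequence of universal symmetrized isotropic kernels,
$$\inf_{H_M}\mathcal R_M=0\ \text{ for all large }M,\qquad\text{but}\qquad\inf_{H_k}\mathcal R=1.$$
Moreover, $A_2^{[M]}(\lambda)\to1$ as $M\to\infty$ for every $\lambda>0$.

2) Let $p\ge2$. There are $C,M_0$ such that for all $M\ge M_0$, all $\lambda>0$ and all isotropic $\kappa_M$ bounded by $K$,
$$\mathcal R_M(f_{M,\lambda})\ge1-\frac{CK}{\lambda M^p}.$$
For the kernels (1), $\mathcal R_M(f_{M,\lambda})\le C\lambda M^p$.

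The threshold $\lambda\asymp M^{-p}$ is therefore sharp. Since $p$ is arbitrary, no polynomially decaying choice of $\lambda$ works for all such problems.

## 5 Conclusion

For symmetrized isotropic kernels, universality and the convergence of minimal risks do not pass through the mean field limit. We determined the highest order of moments that can survive and, for bounded kernels, the cost of recovering the others. The numerical value of $p^*(d)$ remains open for $d\ge3$. Our results also do not cover a configuration-dependent normalization applied after averaging, such as $k_M(x,y)/\sqrt{k_M(x,x)k_M(y,y)}$.

## References

[1] C. Fiedler, M. Herty, S. Trimpe. On kernel-based statistical learning in the mean field limit. NeurIPS, 2023. arXiv:2310.18074.

[2] C. Fiedler, M. Herty, M. Rom, C. Segala, S. Trimpe. Reproducing kernel Hilbert spaces in the mean field limit. arXiv:2302.14446, 2023.

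[3] B. Haasdonk, H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. Mach. Learn. 68, 2007.

[4] S. Klus, P. Gelß, F. Nüske, F. Noé. Symmetric and antisymmetric kernels for machine learning problems in quantum physics and chemistry. Mach. Learn.: Sci. Technol. 2, 2021.

[5] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.

[6] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under geometric stability. NeurIPS, 2021.

[7] M. Díaz, D. Drusvyatskiy, J. Kendrick, R. R. Thomas. Invariant kernels: rank stabilization and generalization across dimensions. arXiv:2502.01886, 2025.

[8] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist. 38, 2010.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 2021.

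[10] K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. ICML, 2021. arXiv:2104.04244.

[11] I. J. Schoenberg. Positive definite functions on spheres. Duke Math. J. 9, 1942.

[12] J. Ziegel. Convolution roots and differentiability of isotropic positive definite functions on spheres. Proc. Amer. Math. Soc. 142, 2014.

[13] O. R. Musin. Multivariate positive definite functions on spheres. Contemp. Math. 625, 2014.

[14] R. Goodman, N. R. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

[15] P. J. Olver. *Classical Invariant Theory*. Cambridge University Press, 1999.

[16] W. Hoeffding. A combinatorial central limit theorem. Ann. Math. Statist. 22, 1951.

[17] A. Christmann, I. Steinwart. Universal kernels on non-standard input spaces. NeurIPS, 2010.

[18] G. J. Székely, M. L. Rizzo. Energy statistics: a class of statistics based on distances. J. Statist. Plann. Inference 143, 2013.

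# Supplementary Material

## A Proofs

Let $\Phi$ be the canonical feature map of $\kappa_M$. The group $G_M$ acts orthogonally and continuously on the RKHS of $\kappa_M$ by $U\Phi(x)=\Phi(Ux)$. In any orthogonal representation, $\Pi=\frac1{M!}\sum_{\sigma\in\mathcal S_M}\sigma$ is an orthogonal projection. Hence $\Psi=\Pi\Phi$ is a feature map of $k_M$.

Let $\varepsilon_1,\dots,\varepsilon_{M-1}$ be an orthonormal basis of $E=\mathbf 1^\perp$. The group $G_M\cong O(E)$ has infinitesimal generators $J_{ab}=\varepsilon_a\varepsilon_b^\top-\varepsilon_b\varepsilon_a^\top$ and Casimir operator $\Omega=-\sum_{a<b}J_{ab}^2\ge0$. On the RKHS of $\kappa_M$, let $Q_j$ be the spectral projection of $\Omega$ for the interval $[(j-\frac12)M,(j+\frac12)M)$, and put $Q_{>n}=\sum_{j>n}Q_j$. These projections commute with $G_M$.

The three lemmas of Appendix B are independent of this appendix and are used throughout.

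### A.1 Proofs for Section 2

*Proof of Proposition 2.2.*

**Step 1** We prove the general upper bound. Identify symmetric tensors with forms. Put $N_i=2i(2i+1)$ for $i=1,\dots,2d-1$, and let
$$p>\sum_iN_i-d=\tfrac23d(2d-1)(8d+1)-d .$$
We claim that for generic forms $z_3,\dots,z_{p-1}$, the algebra $\mathcal A$ they generate contains all forms of degree $p$. This is a maximal rank condition, so one example suffices.

Choose linear forms $l_1,\dots,l_{2d-1}$, any $d$ of which are independent. Set $z_{2i+1}=l_i^{2i+1}$ and $z_{2i+2}=l_i^{2i+2}$, which is possible since $4d<p$. Then $l_i^a\in\mathcal A$ for all $a\ge N_i$. Consider a product $\prod_il_i^{a_i}$ of degree $p$.

- Suppose $a_i\ge N_i$ on a set $I$ of $d$ indices. Then the product equals $\prod_{i\in I}l_i^{N_i}$ times a polynomial in $(l_i)_{i\in I}$, so it lies in $\mathcal A$.
- Otherwise $a_i<N_i$ for at least $d$ indices, and the degree forces $a_h>N_h$ for some $h$. Rewrite one factor $l_h$ as a combination of $d$ forms $l_i$ with $a_i<N_i$. Every resulting product has a larger value of $\sum_i\min(a_i,N_i)$.

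The second case can recur only finitely often, which proves the claim.

Now let a good partition $\pi$ have a block of size $p$. For generic $z$, express the factor $z_p$ in this block as a combination of symmetrized products of $z_3,\dots,z_{p-1}$. This writes $z_\pi$ as a combination of tensors $z_\tau$ with $\tau$ good and $|\tau|>|\pi|$. The generic $z_\pi$ span $V_\pi$, so $\pi$ is not essential.

**Step 2** For the general lower bound, let $j=2+\sum_{p=3}^{d+2}p$ and
$$b=(e_1\wedge\dots\wedge e_d)\otimes e_1^{\otimes(j-d)}.$$
For good $\tau$, the product $\langle b,z_\tau\rangle$ vanishes unless the first $d$ slots lie in different blocks, say of sizes $p_1,\dots,p_d$. In that case it is a multiple of $\det(w_{p_1},\dots,w_{p_d})$, where $w_p=z_p(\cdot,e_1,\dots,e_1)\in\mathbb R^d$.

The determinant vanishes unless the sizes are distinct. Distinct sizes occupy at least $j-2$ slots and leave no room for another block. So $b\perp V_\tau$ whenever $|\tau|>d$. For the $d$ sizes $3,\dots,d+1,d+4$, the product is a nonzero polynomial in $z$, so this partition is essential. Hence $p^*(d)\ge d+4$. Together with Step 1, this gives $p^*(1)=5$.

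**Step 3** Let $d=2$. By Schur–Weyl duality, $(\mathbb R^2)^{\otimes j}$ is multiplicity free under the joint action of $GL_2$ and the slot permutations [14]. The space $\sum_{|\tau|>|\pi|}V_\tau$ is invariant under both, so it is a sum of full $GL_2$-isotypic components. Thus $\pi$ is essential exactly when $V_\pi$ has an irreducible constituent that occurs in no good $V_\tau$ with more blocks.

As $SL_2$-modules, the constituents of $(\mathbb R^2)^{\otimes j}$ are the spaces $S^n$ of binary forms of order $n\in\{j,j-2,\dots\}$. The Clebsch–Gordan rule is
$$S^a\otimes S^b=S^{a+b}\oplus S^{a+b-2}\oplus\dots\oplus S^{|a-b|}.$$
If $\pi$ has $r_p$ blocks of size $p$, then $V_\pi\cong\bigotimes_p\mathrm{Sym}^{r_p}(S^p)$.

The covariants of the binary cubic are generated by four elements of (degree, order) $(1,3)$, $(2,2)$, $(3,3)$, $(4,0)$ [15]. So $C_r=\mathrm{Sym}^r(S^3)$ contains $S^n$ exactly when $(r,n)$ is a sum of such pairs. In particular, $S^4\not\subset C_6$, and
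$$S^n\subset C_r\quad\text{if }0\le n\le3r,\ \ n\equiv3r\ (\mathrm{mod}\ 4),\ \ n\ne1.\tag{2}$$
To see (2), write $3r-n=4(\beta+3\gamma)$ with $0\le\beta\le2$. Then use $(1,3)$, $(2,2)$, $(4,0)$ with multiplicities $(n-2\beta)/3$, $\beta$, $\gamma$.

Take $j=22$ and let $\pi$ have block sizes $3,3,3,3,3,7$. Then $V_\pi\cong C_5\otimes S^7$ contains $S^0$ by (2). Every good $\tau$ with more blocks has $V_\tau\cong C_6\otimes S^4$, which does not contain $S^0$. Hence $p^*(2)\ge7$.

Conversely, (2) and the Clebsch–Gordan rule show that every constituent of $(\mathbb R^2)^{\otimes j}$ occurs in

- $C_r\otimes S^4\otimes S^5$, if $j=3r+9$ with $r\ge0$;
- $C_r\otimes S^4\otimes S^6$, if $j=3r+10$ with $r\ge1$;
- $C_r\otimes S^5$ or $C_{r-1}\otimes\mathrm{Sym}^2(S^4)$, if $j=3r+5$ with $r\ge1$. The second module supplies $S^0$ when $r\equiv1\pmod4$.

These are modules $V_\tau$ with $j-3|\tau|\le4$, and they cover all $j\ge8$ except $j=10$. A good $\pi$ with a block of size at least $8$ has $j-3|\pi|\ge5$, so it is not essential if $j\ne10$. If $j=10$, it is a single block, and $V_\pi$ lies in every $V_\tau$. Hence $p^*(2)=7$. ∎

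*Proof of Theorem 2.3.*

**Step 1** We first show that high frequencies are negligible. If $x^M\in X^M$ and $\hat\mu[x^M]\to\mu$, then
$$\lim_{n\to\infty}\limsup_{M\to\infty}\|Q_{>n}\Psi(x^M)\|=0.\tag{3}$$

Let $\epsilon>0$. Choose $\chi\in C_c^\infty(\operatorname{int}X)$ such that $\chi^2$ is a probability density within $d_{\rm KR}$-distance $\epsilon$ of $\mu$. Put $R(y)=\prod_i\chi(y_i)^2$ and
$$v=\int\Phi(y)R(y)\,dy=\int\Psi(y)R(y)\,dy .$$
We have $\|\Psi(x)-\Psi(y)\|^2\le2L_kd_{\rm KR}(\hat\mu[x],\hat\mu[y])$. The law of large numbers for empirical measures therefore gives
$$\limsup_M\|\Psi(x^M)-v\|^2\le2L_k\epsilon.$$

As a function on $X^M$, $v(x)=\int k_M(x,y)R(y)\,dy$. Since $d_{\rm KR}(\hat\mu[x],\hat\mu[x'])\le|x-x'|/\sqrt M$, we get $|\nabla v|\le L_k/\sqrt M$ almost everywhere on $X^M$. By Cauchy–Schwarz, $\int|\nabla R|\le2\sqrt M\|\nabla\chi\|_{L^2}$.

The vector fields $x\mapsto J_{ab}x$ are divergence free, and every $M\times d$ matrix $g$ satisfies
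$$\sum_{a<b}\langle g,J_{ab}x\rangle^2\le\tfrac12|gx^\top-xg^\top|^2\le2|g|^2|x|^2.$$
Since $R$ is smooth and compactly supported, $\Omega v=\int\Phi\,\Omega R$. Integration by parts and the bound $|x|^2\le M\max_{a\in X}|a|^2$ yield
$$\langle\Omega v,v\rangle=\int\sum_{a<b}\langle\nabla v,J_{ab}x\rangle\langle\nabla R,J_{ab}x\rangle\,dx\le2\int|x|^2|\nabla v||\nabla R|\,dx\le CM,$$
where $C$ depends only on $\chi$, $X$ and $L_k$. Hence $\|Q_{>n}v\|^2\le C/n$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (3).

**Step 2** Let $\mu\sim_{p^*(d)}\nu$. By Lemma B.1 and the continuity of $k$, we may assume that both measures are regular. Let $\mathcal O_M$ be the orbit of configurations with their mean and covariance. Choose $x^M,y^M\in X^M\cap\mathcal O_M$ whose empirical measures tend to $\mu$ and $\nu$. We claim that for every fixed $j$,
$$\|Q_j\Psi(x^M)-Q_j\Psi(y^M)\|\to0.\tag{4}$$

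For $j=0$, Lemma B.2 shows that $Q_0\Psi$ is constant on $\mathcal O_M$. For $j\ge1$, let $B_M$ be the matrix from that lemma. For good $\pi$ define
$$D_\pi^M=M^{|\pi|/2}B_M^{1/2}\big|_{V_\pi}.$$
By Lemma B.3, for large $M$ and all finite combinations of points $x_a\in\mathcal O_M$, the two quantities
$$\Big\|\sum_a\alpha_aQ_j\Psi(x_a)\Big\|^2\qquad\text{and}\qquad\sum_{\pi\text{ good}}\Big|D_\pi^M\sum_a\alpha_ah_\pi^M(x_a)\Big|^2\tag{5}$$
agree up to a factor of $2$.

The operators $D_\pi^M$ are bounded uniformly in $M$. Indeed, on the shell of $\mu$, the tuple $(h_3,\dots,h_j)$ is an invertible triangular polynomial function of $(m_3,\dots,m_j)$. By Lemma B.1, its values at regular measures fill a set with nonempty interior. So the shell contains regular measures $\mu_a$ for which the $h_\pi(\mu_a)$ form a basis of $V_\pi$. Approximate them by $x_a^M\in X^M\cap\mathcal O_M$. The vectors $h_\pi^M(x_a^M)\in V_\pi$ converge to this basis. Their images under $D_\pi^M$ are bounded by (5), because $\|Q_j\Psi\|^2\le C_k$ on $X^M$.

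If $\pi$ is not essential, write each vector of a fixed basis of $V_\pi$ as a sum of vectors from spaces $V_\tau$ with $|\tau|>|\pi|$. The boundedness of the $D_\tau^M$ then gives $\|D_\pi^M\|=O(M^{-1/2})$.

If $\pi$ is essential, all its blocks have size at most $p^*(d)$. Therefore
$$h_\pi^M(x^M)-h_\pi^M(y^M)\to h_\pi(\mu)-h_\pi(\nu)=0.$$
In both cases the corresponding term of (5) tends to zero, which proves (4).

**Step 3** By (3) and (4),
$$\|k(\cdot,\mu)-k(\cdot,\nu)\|_{H_k}^2=\lim_M\|\Psi(x^M)-\Psi(y^M)\|^2=0.$$
Distinct measures with $\mu\sim_{p^*(d)}\nu$ exist by Lemma B.1. This proves the first item.

**Step 4** Let $\pi$ be an essential partition of $\{1,\dots,j\}$ with $r$ blocks, one of them of size $p=p^*(d)$. Choose $b$ orthogonal to all good $V_\tau$ with $|\tau|>r$, but not to $V_\pi$. For $M\ge j$, let $\kappa_M$ be the isotropic kernel (8) with $B=M^{-r}bb^\top$. For $M<j$, let $\kappa_M=0$.

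In (9), all terms involving a partition with more than $r$ blocks vanish. Thus $k_M$ is a polynomial of fixed degree in finitely many moments, with convergent coefficients. The sequence is therefore admissible, with limit
$$k(\mu,\nu)=\sum_{\tau\text{ good},\ |\tau|=r}\langle b,h_\tau(\mu)\rangle\langle b,h_\tau(\nu)\rangle .$$
The function $f=\langle b,h_\pi\rangle$ belongs to $H_k$. It is a nonzero polynomial in $h_3,\dots,h_p$, homogeneous of positive degree in $h_p$. On a shell containing a regular measure, these tensors fill a set with nonempty interior. So two measures in that shell have the same $h_3,\dots,h_{p-1}$, hence the same moments up to order $p-1$, and different values of $f$. ∎

### A.2 Proofs for Section 3

The lower bounds rest on the following estimate.

**Lemma A.1.** Let $s\ge1$ and $\eta>0$. There are $C,M_0$, depending only on $s,\eta,X$, such that the following holds for $M\ge M_0$. Let $\kappa_M$ be isotropic and bounded by $K$. Let $x_1,\dots,x_N\in X^M$ be configurations in one orbit, with covariance $\Sigma\succeq\eta I$. If $\sum_a\alpha_aq(x_a)=0$ for all $q\in\mathcal Q_s$, then
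$$\Big\|\sum_a\alpha_a\Psi(x_a)\Big\|^2\le CK\|\alpha\|_1^2M^{-s}.$$

*Proof.* Each point of the orbit has the form $\mathbf 1m_1^\top+\sqrt M\,u\Sigma^{1/2}$, where $u$ is an orthonormal $d$-frame in $E$. If $x$ and $y$ have frames $u$ and $w$, isotropy gives $\kappa_M(x,y)=\phi(u^\top w)$. For $M>2d$, the function $\phi$ is defined and continuous on all $d\times d$ matrices of operator norm at most $1$, and $|\phi|\le K$.

**Step 1** We show that for large $M$ there is a polynomial $\phi_0$ of degree less than $2s$, with coefficients bounded by $CK$, such that
$$|\phi(T)-\phi_0(T)|\le CK|T|^{2s}.\tag{6}$$

Let $T=u^\top w$ have operator norm less than $1/4$, and fix an entry $(k,l)$. Let $V$ be the span of all columns of $u$ and $w$ other than $u_k$ and $w_l$. Write
$$u_k=u'+\beta\xi,\qquad w_l=w'+\gamma\zeta,$$
with $u',w'\in V$, unit vectors $\xi,\zeta\in E\cap V^\perp$, and $\beta,\gamma\in[0,1]$. The Gram matrix of all $2d$ columns is at least $\frac34I$, and so is its Schur complement belonging to $u_k,w_l$. Hence $\beta\gamma\ge\frac34$ and $|\langle\xi,\zeta\rangle|\le\frac13$.

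Now let $\xi$ and $\zeta$ vary over the unit sphere of $E\cap V^\perp$. Both frames stay orthonormal, and the only entry of $T$ that changes is
$$T_{kl}=\langle u',w'\rangle+\beta\gamma\langle\xi,\zeta\rangle.$$
The two configurations have feature vectors $\Phi_1(\xi)$ and $\Phi_2(\zeta)$, which are equivariant under $O(E\cap V^\perp)$. Their inner product is therefore a function $\psi(\langle\xi,\zeta\rangle)$. By polarization, $4\psi$ is the difference of the kernels with feature maps $\Phi_1\pm\Phi_2$.

By Schoenberg's theorem [11], a continuous rotation invariant kernel on a sphere is a nonnegative summable combination of the Gegenbauer polynomials $g_i$, normalized by $g_i(1)=1$. Thus $\psi=\sum_ia_ig_i$ with $\sum_i|a_i|\le K$. Laplace's integral formula reads
$$g_i(t)=\mathbb E\big(t+\sqrt{-1}\sqrt{1-t^2}\,Z\big)^i,$$
where $Z$ is one coordinate of a uniformly distributed unit vector in $\mathbb R^{M-2d}$.

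For $|t|\le\frac12$, the base has modulus at most $e^{-3(1-Z^2)/8}$. The $n$-th derivative of its $i$-th power is therefore bounded by
$$C_n\,i^ne^{-3(1-Z^2)(i-n)_+/8}\le C_n'(1-Z^2)^{-n}.$$
Since $1-Z^2$ has the $\mathrm{Beta}(\frac{M-2d-1}2,\frac12)$ distribution, $\mathbb E(1-Z^2)^{-n}\to1$ as $M\to\infty$. Consequently, for each $n$ and all large $M$, the pure derivatives $\partial^n\phi/\partial T_{kl}^n$ exist on $\{\|T\|<1/4\}$ and are bounded there by $C_nK$.

Multiply $\phi$ by a fixed smooth cutoff that is supported in this set and equals $1$ near $0$. Integrating by parts in each variable separately shows that the Fourier transform of the product is bounded by $C_nK(1+|\omega|)^{-n}$. For $n=2s+d^2+1$, this bounds all derivatives of order at most $2s$ near $0$ by $CK$. Taylor's theorem gives (6) near $0$, and $|\phi|\le K$ extends it to all $T$.

**Step 2** Let $x,y\in X^M$ lie in the orbit, and let $T=u^\top\sigma w$ with $\sigma\in\mathcal S_M$ uniform. We use the tensors $t_\pi$ and the order on partitions from the proof of Lemma B.3.

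Let $t_\tau^\circ$ be the sum of the basis tensors whose pattern of equal indices is exactly $\tau$. These tensors form an orthogonal basis of the range of $\Pi$, and $|t_\tau^\circ|^2=M(M-1)\cdots(M-|\tau|+1)$. By Möbius inversion, $t_\tau^\circ$ is a combination of the $t_\pi$ with $\pi\ge\tau$, with coefficients independent of $M$.

Moreover, $(u^{\otimes j})^\top t_\pi=M^{|\pi|-j/2}\bar m_\pi(x)$, where $\bar m_p(x)$ are the moments of the standardized configuration $\sqrt M\,u$. These are bounded in terms of $p,\eta,X$. Since $\tau\le\rho$ implies $|\tau|\ge|\rho|$, we obtain
$$\mathbb E\,T^{\otimes j}=(u^{\otimes j})^\top\Pi\,w^{\otimes j}=\sum_{\pi,\rho}\omega_{\pi\rho}\,\bar m_\pi(x)\bar m_\rho(y)^\top,\qquad\omega_{\pi\rho}=O(M^{|\pi|-j}),\tag{7}$$
where $\omega_{\pi\rho}$ does not depend on $x$ or $y$.

Because $\bar m_1=0$, only partitions with $|\pi|\le j/2$ contribute. Taking $j=2s$ gives $\mathbb E|T|^{2s}=O(M^{-s})$. By (6),
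$$k_M(x,y)=\mathbb E\,\phi_0(T)+O(KM^{-s}).$$

Expand $\mathbb E\,\phi_0(T)$ using (7), set $(x,y)=(x_a,x_b)$, and sum against $\alpha_a\alpha_b$. On the orbit, $\bar m_p$ is an affine function of $m_3,\dots,m_p$. So the entries of $\bar m_\pi$ are polynomials of weight at most $j-|\pi|$. The terms with $j-|\pi|<s$ therefore cancel by hypothesis. All other terms are $O(K\|\alpha\|_1^2M^{-s})$. ∎

*Proof of Theorem 3.1.*

**Step 1** Let $F\notin\mathcal F_s$. Since $\mathcal Q_s$ is finite dimensional, there are $\mu_1,\dots,\mu_N$ in one shell and $\alpha\in\mathbb R^N$ with
$$\sum_a\alpha_aq(\mu_a)=0\ \text{ for all }q\in\mathcal Q_s,\qquad\sum_a\alpha_aF(\mu_a)\ne0 .$$
On that shell, $\mu\mapsto q(\mu^\delta)$ is again an element of $\mathcal Q_s$, by item 1 of Lemma B.1. We may thus replace each $\mu_a$ by the regular measure $\mu_a^\delta$ for a small $\delta$. Add further regular measures of the new shell, with coefficient zero, until the evaluation map $\mathcal Q_s\to\mathbb R^N$ is injective. This is possible by item 3 of the same lemma.

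Approximate the $\mu_a$ by configurations $x_a^M\in X^M$ in one orbit. Their evaluation matrices converge to an injective matrix, so there are $\alpha^M\to\alpha$ with $\sum_a\alpha_a^Mq(x_a^M)=0$ for all $q\in\mathcal Q_s$.

For small $\epsilon$ and large $M$, every $f$ with $\sup_{X^M}|f-F|\le\epsilon$ satisfies $|\sum_a\alpha_a^Mf(x_a^M)|\ge c'$ for a constant $c'>0$. Cauchy–Schwarz and Lemma A.1 give $c'^2\le CKM^{-s}\|f\|_M^2$. This proves the first item.

**Step 2** The kernel $\exp(\langle x,y\rangle/M)$ has features $x^{\otimes j}/\sqrt{j!M^j}$. For any partition $\pi$ of $\{1,\dots,j\}$, the function
$$\langle b,m_\pi(x)\rangle=M^{-|\pi|}\,t_\pi^\top x^{\otimes j}b$$
thus has squared norm at most $j!\,|b|^2M^{j-|\pi|}$. Polynomials in $m_2$ have norms bounded independently of $M$ for the second factor of (1).

The norm of a product of functions for a product kernel is at most the product of their norms. The norm of a permutation invariant function does not increase when the kernel is symmetrized. Hence every finite sum $\sum_ig_i(m_1,m_2)\,q_i$, with polynomials $g_i$ and $q_i\in\mathcal Q_s$, has squared norm $O(M^{s-1})$ in $H_M$.

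These sums are uniformly dense in $\mathcal F_s$. Indeed, if $F=q$ on one shell, then compactness gives $|F-q|<\epsilon$ on all shells with nearby $(m_1,m_2)$. Patch finitely many such $q$ with a partition of unity in $(m_1,m_2)$, and approximate the partition of unity by polynomials.

Now choose such sums $F_n\to F$ and set $f_M=F_{n(M)}$, where $n(M)\to\infty$ sufficiently slowly. Then $f_M\to F$ in mean field and $\|f_M\|_M^2=o(M^s)$. ∎

*Proof of Corollary 3.2.* Let $\hat\mu[x^M]\to\mu$. The functions $k_M(\cdot,x^M)$ have bounded norms and converge in mean field to $k(\cdot,\mu)$. Theorem 3.1 with $s=1$ shows that $k(\cdot,\mu)$ is constant on shells. These functions span a dense subspace of $H_k$. ∎

### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* Put $\delta_M=\|\Psi(x_+^M)-\Psi(x_-^M)\|$. Every $f\in H_M$ satisfies
$$\mathcal R_M(f)\ge1-\tfrac12\big(f(x_+^M)-f(x_-^M)\big)\ge1-\tfrac12\delta_M\|f\|_M.$$
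Comparison with $f=0$ gives $\|f_{M,\lambda}\|_M\le\delta_M/(2\lambda)$. Hence
$$1-\frac{\delta_M^2}{4\lambda}\le\mathcal R_M(f_{M,\lambda})\le\mathcal R_M(f_{M,\lambda})+\lambda\|f_{M,\lambda}\|_M^2\le1.$$

For the first item, Theorem 2.3 gives $f(\mu_+)=f(\mu_-)$ for all $f\in H_k$. Thus $\inf_{H_k}\mathcal R=1$ and $\delta_M\to0$. For large $M$, the configurations $x_\pm^M$ have different empirical measures, so universality gives $\inf_{H_M}\mathcal R_M=0$. The last display now yields $A_2^{[M]}(\lambda)\to1$.

For the second item, the elements of $\mathcal Q_p$ involve only $m_3,\dots,m_p$. The common covariance of $x_\pm^M$ converges to a positive definite matrix. Lemma A.1 with $\alpha=(1,-1)$ gives $\delta_M^2\le CKM^{-p}$, which proves the lower bound.

For the kernels (1), an affine function of one entry of $m_{p+1}$ fits both labels, with coefficients that are bounded for large $M$. By Theorem 3.1, its squared norm is $O(M^p)$. Comparing $f_{M,\lambda}$ with this function proves the upper bound. ∎

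## B Additional technical results

### B.1 Regular measures

Call $\mu\in\mathcal P(X)$ *regular* if its support lies in $\operatorname{int}X$ and it dominates a positive multiple of Lebesgue measure on some ball. Fix the uniform distribution $\beta_0$ on a closed ball in $\operatorname{int}X$ with center $o$. For $0<\delta<1$, put $\mu^\delta=(1-\delta)\tilde\mu+\delta\beta_0$, where $\tilde\mu$ is the image of $\mu$ under $a\mapsto(1-\delta)a+\delta o$.

**Lemma B.1.** 1) The measure $\mu^\delta$ is regular and tends to $\mu$ as $\delta\to0$. Each $m_p(\mu^\delta)$ is an affine function of $m_1(\mu),\dots,m_p(\mu)$.

2) If $\mu$ is regular, there are $x^M\in X^M$ with $\hat\mu[x^M]\to\mu$ and $\hat\mu[x^M]\sim_2\mu$ for all large $M$.

3) If a shell contains a regular measure, then the values of $(m_3,\dots,m_j)$ at its regular measures fill a set with nonempty interior in the space of tuples of symmetric tensors.

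*Proof.* The first item follows from the definition.

For the second, take empirical measures on $\operatorname{supp}\mu$ that converge to $\mu$. Correct their mean and covariance by affine maps. Since the covariance of $\mu$ is positive definite, these maps can be chosen to converge to the identity. The corrected points then lie in $X$ for large $M$.

For the third, add a small polynomial density of degree at most $j$ on the ball from the definition. The map from such polynomials to their moments of orders $0,\dots,j$ is a linear bijection. So we can keep the orders $0,1,2$ fixed and vary the others freely in a neighborhood. ∎

### B.2 Harmonic components of an isotropic kernel

Regard $x^{\otimes j}$ as an $M^j\times d^j$ matrix. Let $W_j\subset E^{\otimes j}$ be the space of tensors all of whose pairwise contractions vanish. Its orthogonal complement in $(\mathbb R^M)^{\otimes j}$ is spanned by the tensors that have a factor $\mathbf 1$ in one slot or a factor $\sum_ie_i\otimes e_i$ in two slots.

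Let $\mathsf P_j$ be the orthogonal projection onto $W_j$. It commutes with $G_M$ and with slot permutations. Put $Y_j(x)=\mathsf P_jx^{\otimes j}$. For a positive semidefinite matrix $B$ on $(\mathbb R^d)^{\otimes j}$, the formula
$$\kappa^B(x,y)=\operatorname{tr}\big(Y_j(x)BY_j(y)^\top\big)\tag{8}$$
defines an isotropic kernel.

**Lemma B.2.** Fix $j$, and let $M$ be sufficiently large in terms of $j$ and $d$. For every isotropic $\kappa_M$ and every orbit $\mathcal O$, there is $B\succeq0$ with
$$\langle Q_j\Phi(x),Q_j\Phi(y)\rangle=\kappa^B(x,y)\qquad\text{for all }x,y\in\mathcal O.$$

*Proof.*

**Step 1** Let $\mathcal Y_i$ be the span of the entries of $Y_i$, restricted to $\mathcal O$. Contraction with $\mathbf 1$ or $\sum_ae_a\otimes e_a$ produces $Mm_1$ or $Mm_2$, which are constant on $\mathcal O$. By induction on the degree, every polynomial agrees on $\mathcal O$ with an element of $\sum_i\mathcal Y_i$. This sum is thus dense in $L^2(\mathcal O)$.

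On $E$ we have $\Omega=(M-2)I$. On $E\otimes E$, the operator $-\sum_{a<b}J_{ab}\otimes J_{ab}$ is the swap minus a contraction term. Hence, on $W_i$,
$$\Omega=i(M-2)+\sum_{s\ne t}\vartheta_{st},$$
where $\vartheta_{st}$ swaps two slots and the sum runs over ordered pairs.

Since $\vartheta_{st}x^{\otimes i}=x^{\otimes i}\vartheta_{st}$, the swaps can be moved to $(\mathbb R^d)^{\otimes i}$. There
$$i\,d+\sum_{s\ne t}\vartheta_{st}=\sum_{k,l}A_{kl}A_{kl}^\top\succeq0,$$
where $A_{kl}$ is the sum over all slots of $e_ke_l^\top$ acting in that slot. So $\mathcal Y_i$ is spanned by eigenfunctions of $\Omega$ with eigenvalues in $[i(M-d-2),\,iM+i^2]$.

For large $M$, this interval lies inside $[(j-\frac12)M,(j+\frac12)M)$ if $i=j$, and is disjoint from it for all $i\ne j$. Restriction from the RKHS to $L^2(\mathcal O)$ is bounded and equivariant. It therefore maps the range of $Q_j$ into $\mathcal Y_j$.

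**Step 2** By Step 1, the kernel in question equals $\langle Y_j(x),\mathbf AY_j(y)\rangle$ on $\mathcal O$ for some $\mathbf A\succeq0$ on $W_j\otimes(\mathbb R^d)^{\otimes j}$. Let $\Lambda$ be the average of $\vartheta\otimes\vartheta$ over all slot permutations $\vartheta$. It fixes $Y_j(x)$. Replacing $\mathbf A$ by the $G_M$-average of $\Lambda\mathbf A\Lambda$, we may assume that $\mathbf A=\Lambda\mathbf A\Lambda$ and that $\mathbf A$ commutes with $G_M$.

By the theorem of Brauer and Weyl, every $O(E)$-equivariant endomorphism of $W_j$ is a linear combination of slot permutations [14, Chapter 10]. Thus $\mathbf A=\sum_\vartheta\vartheta\otimes B_\vartheta$, which gives
$$\mathbf A=\Lambda(I\otimes B)\Lambda\qquad\text{with}\qquad B=\sum_\vartheta B_\vartheta\vartheta^{-1}.$$
Averaging $B$ under conjugation leaves $\mathbf A$ unchanged, so we may assume that $B$ commutes with slot permutations.

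For $w=\varepsilon_1\otimes\dots\otimes\varepsilon_j\in W_j$ we then have
$$\langle w\otimes b,\mathbf A(w\otimes b')\rangle=\langle b,Bb'\rangle/j!.$$
Hence $B$ is symmetric and positive semidefinite. ∎

### B.3 Symmetrizing a harmonic component

Define the cumulant tensors $c_p$ by $m_p=\sum_\tau c_\tau$, summed over all partitions of $\{1,\dots,p\}$. For $p\ge3$, let $h_p$ be the same sum restricted to good partitions. Then $h_p$ equals $m_p$ plus a polynomial in lower moments. For example, $h_5=c_5$. The products $m_\pi,c_\pi,h_\pi$ are formed like $z_\pi$.

**Lemma B.3.** For $M\ge j$, the symmetrization of $\kappa^B$ equals
$$\sum_{\pi,\tau\text{ good}}(\Gamma_M^{-1})_{\pi\tau}\,M^{(|\pi|+|\tau|)/2}\,\langle h_\pi^M(x),B\,h_\tau^M(y)\rangle .\tag{9}$$
Here $\Gamma_M$ and $h_\pi^M$ do not depend on $B$, and $\Gamma_M\to I$. The $h_\pi^M$ are polynomials of degree at most $j$ in $m_1,\dots,m_j$ that converge coefficientwise to $h_\pi$. Moreover, $h_\pi^M(x)\in V_\pi$ for every configuration $x$.

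*Proof.* Write $\tau\le\pi$ if $\tau$ refines $\pi$, and let $\pi\vee\rho$ be the finest common coarsening of $\pi$ and $\rho$. Let $t_\pi$ be the sum of all $e_{i_1}\otimes\dots\otimes e_{i_j}$ whose indices are constant on the blocks of $\pi$. For $M\ge j$, these tensors form a basis of the $\mathcal S_M$-invariant tensors, and
$$\langle t_\pi,t_\rho\rangle=M^{|\pi\vee\rho|},\qquad(x^{\otimes j})^\top t_\pi=M^{|\pi|}m_\pi(x).$$
In particular, the Gram matrix of the tensors $M^{-|\pi|/2}t_\pi$ tends to $I$.

Call a partition *bad* if it is not good. By the description of $W_j^\perp$, the space $\Pi W_j^\perp$ is spanned by the $t_\rho$ with $\rho$ bad. So the tensors $v_\pi=M^{-|\pi|/2}\mathsf P_jt_\pi$, with $\pi$ good, form a basis of $\Pi W_j$. Their Gram matrix $\Gamma_M$ is a Schur complement of the previous one and also tends to $I$.

Define $h_\pi^M(x)=M^{-|\pi|/2}(x^{\otimes j})^\top v_\pi$. Expanding the projection $\Pi$ on $W_j$ in the basis $(v_\pi)$ gives (9). The tensor $v_\pi$ is fixed by the slot permutations that preserve $\pi$, so $h_\pi^M(x)\in V_\pi$.

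It remains to find the limit. Write
$$\mathsf P_jt_\pi=t_\pi-\sum_{\rho\text{ bad}}\gamma_\rho^MM^{|\pi|-|\rho|}t_\rho,\qquad\text{so that}\qquad h_\pi^M=m_\pi-\sum_{\rho\text{ bad}}\gamma_\rho^Mm_\rho .$$
Orthogonality to $t_\tau$ for each bad $\tau$ means
$$M^{|\pi\vee\tau|-|\pi|}=\sum_{\rho\text{ bad}}\gamma_\rho^MM^{|\rho\vee\tau|-|\rho|}.$$
The matrix of this system converges to the unitriangular matrix $(1_{\tau\le\rho})$. Hence $\gamma^M\to\gamma$, where
$$1_{\tau\le\pi}=\sum_{\rho\text{ bad}}\gamma_\rho1_{\tau\le\rho}\qquad\text{for every bad }\tau.$$
Now insert $m_\rho=\sum_{\tau\le\rho}c_\tau$. The terms with bad $\tau$ cancel by the last identity, and a good partition never refines a bad one. Therefore
$$h_\pi^M\to\sum_{\tau\le\pi,\ \tau\text{ good}}c_\tau=h_\pi .\qquad∎$$
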